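\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}[Definition]{Theorem}
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Proposition}[Definition]{Proposition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]

\def\IR{\mathbb{R}}
\def\GO{\Omega}
\def\bGO{\overline{\Omega}}
\def\na{\nabla}
\def\pa{\partial}
\def\Gve{\varepsilon}
\def\Gvp{\varphi}
\def\cN{\mathcal{N}}
\def\cM{\mathcal{M}}
\def\cO{\mathcal{O}}
\def\cU{\mathcal{U}}
\def\by{\bar y}
\def\bu{\bar u}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title{Continuous differentiability of the inverse $p$-Laplacian for $p>2$ and optimal control of multisolution equations}
\author{Claude}
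\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\footnotesize {\bf Abstract.} Let $p>2$ and let $S$ be the solution operator of the Dirichlet problem $-\Delta_py=h$ in a bounded $C^{1,1}$ domain of $\IR^n$, $n\ge2$. We prove that $S$, with values in $C(\bGO)$, is continuously differentiable near a continuous source $h$ if and only if $h$ vanishes at no critical point of $S(h)$. In that case $S$ is locally of class $C^{1,\beta}$ from $L^\infty$ to $C^\beta$. The same holds near every bounded measurable source that is uniformly positive or uniformly negative around each critical point. The proof uses the recent solution of the $C^{p'}$ conjecture to establish a weighted Poincar\'e inequality across the critical set. For $-\Delta_py=f(y)+u$ with nonmonotone $f$, the same sign condition yields an implicit function theorem and optimality conditions with a H\"older continuous adjoint state. Among the controls for which $f+u$ is uniformly positive, a generic one has only finitely many states in each bounded set.
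\end{quote}

\section{Introduction}

Optimality conditions for elliptic control problems are usually obtained by differentiating the state with respect to the control. For quasilinear equations that degenerate at critical points, this step is commonly replaced by a regularization; see Casas and Fern\'andez \cite{CF} and Lou \cite{Lou}. For equations with several solutions it is replaced by a penalization; see Lions \cite{Lions} and Bonnans and Casas \cite{BC}. Recent work on the nonmonotone semilinear case can be found in \cite{Vexler}.

Lou and Luan \cite{LL} faced both difficulties in the equation
\begin{equation}\label{state}
-\Delta_py=f(y)+u\quad\text{in }\GO,\qquad y=0\quad\text{on }\pa\GO,
\end{equation}
where $\Delta_py=\Div(|\na y|^{p-2}\na y)$. For $1<p<2$ they proved a maximum principle whose adjoint equation holds on $\{\na y\ne0\}$, and they left the case $p>2$ open. Behind their problem lies a more basic question: \emph{is $S=(-\Delta_p)^{-1}$ a $C^1$ map?} Wherever it is, the implicit function theorem, the multiplier rule, the Sard--Smale theorem and the continuation method of Crandall and Rabinowitz \cite{CR} apply to \eqref{state} as they do for $p=2$.

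Here we answer this question for all $p>2$ and all dimensions. The largest open subset of $C(\bGO)$ on which $S:C(\bGO)\to C(\bGO)$ is $C^1$ consists of the sources $h$ that do not vanish at any critical point of $S(h)$. Near such a source $S$ is of class $C^{1,\beta}$. Near any other continuous source it is not H\"older continuous with any exponent above $1/(p-1)$. The positive result extends to bounded measurable sources under a local sign condition, which matters for bang-bang controls. The critical set may contain hypersurfaces, and it may meet $\pa\GO$.

To our knowledge, continuous differentiability in the presence of critical points was known only in one dimension and for radial functions, where $S$ is given by an explicit integral. We refer to Binding and Rynne \cite{BR}, Garc\'{\i}a-Meli\'an and Sabina de Lis \cite{GS} and Genoud \cite{Genoud}. Our condition on the source is the one familiar from the one-dimensional theory. In general domains, Nittka \cite{Nittka} proved local Lipschitz continuity of the resolvent for $2n/(n+2)<p\le2$. Fr\'echet derivatives for regularized equations were obtained in \cite{HHM}, and directional second variations of the energy, with critical points allowed, in \cite{QXZZ}. The linearized operator has been studied in weighted spaces by Tak\'a\v{c} \cite{Takac} and by Damascelli and Sciunzi \cite{DS1,DS2}; see also \cite{CES,Le}. The weighted Poincar\'e and Harnack inequalities of \cite{DS1,DS2} are the closest predecessors of our linear estimates. They are proved by differentiating the equation, so they need a weakly differentiable source.

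We do not differentiate the equation. The recently proved $C^{p'}$ conjecture \cite{Cp} implies that the modulus of the flux $V=|\na y|^{p-2}\na y$ is comparable to a Lipschitz function $\rho$. Since $\Div V$ has a sign near the critical set, every nearby noncritical point can be joined by a short path to a point where $\rho$ is twice as large. From this we deduce a scale-invariant Poincar\'e inequality for each weight $\rho^s$ with $0<s<1$. The linearized equation corresponds to $s=(p-2)/(p-1)$, and this exponent gives H\"older estimates. A larger exponent shows that solutions have little energy near the critical set, and therefore depend continuously on the coefficients.

Section 2 states the main results. The Poincar\'e inequality is proved in Section 3 and the estimates for the linearized equations in Section 4. Section 5 contains the proofs of the main results, and Section 6 gives two examples.

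\section{Formulation of the problem and the main results}

Throughout, $n\ge2$, $p>2$, and $\GO\subset\IR^n$ is a bounded domain with $C^{1,1}$ boundary. Put
$$
p'=\frac p{p-1},\qquad \theta=\frac{p-2}{p-1}=2-p'\in(0,1).
$$
For $h\in L^\infty(\GO)$, let $S(h)\in W^{1,p}_0(\GO)$ be the solution of $-\Delta_py=h$. By \cite{Lieberman}, there is $\alpha>0$ such that
\begin{equation}\label{c1a}
\|S(h)\|_{C^{1,\alpha}(\bGO)}\le C
\end{equation}
for $h$ in a bounded subset of $L^\infty(\GO)$. For $y_i=S(h_i)$, monotonicity gives $\|\na(y_1-y_2)\|_{L^p}^p\le C\int_\GO(h_1-h_2)(y_1-y_2)$. Hence $S$ is H\"older continuous with exponent $1/(p-1)$ from $L^\infty(\GO)$ to $W^{1,p}_0(\GO)$. Interpolation with \eqref{c1a} also gives $\sigma>0$ such that, on bounded subsets of $L^\infty(\GO)$,
\begin{equation}\label{c1cont}
\|S(h_1)-S(h_2)\|_{C^1(\bGO)}\le C\|h_1-h_2\|_{L^1}^\sigma .
\end{equation}
The critical set is $Z(h)=\{x\in\bGO:\na S(h)(x)=0\}$.

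\begin{Definition}
A source $h\in L^\infty(\GO)$ is \emph{regular} if for each $x\in Z(h)$ there is $c>0$ such that either $h\ge c$ a.e.\ in $\GO\cap B_c(x)$, or $h\le-c$ a.e.\ in $\GO\cap B_c(x)$. The set of regular sources is denoted by $\cN$.

For $\lambda\in(0,1]$, we write $h\in\cN_\lambda$ if $\|h\|_{L^\infty}\le1/\lambda$ and this alternative holds with $c=\lambda$ at every $x\in\bGO$ where $|\na S(h)(x)|\le\lambda$.
\end{Definition}

For instance, every measurable $h$ with $\lambda\le h\le1/\lambda$ belongs to $\cN_\lambda$. Since $Z(h)$ is compact, $\cN=\bigcup_\lambda\cN_\lambda$. By \eqref{c1cont}, $\cN_{\lambda/2}$ contains an $L^\infty$-neighborhood of $\cN_\lambda$, so $\cN$ is open in $L^\infty(\GO)$.

The derivative of $\xi\mapsto|\xi|^{p-2}\xi$ is the matrix
$$
A(\xi)=|\xi|^{p-2}\Big(I+(p-2)\frac{\xi\xi^T}{|\xi|^2}\Big),\qquad A(0)=0 .
$$
For $y=S(h)$, let $X_h$ be the completion of $C_c^\infty(\GO)$ in the norm $(\int_\GO|\na y|^{p-2}|\na\Gvp|^2)^{1/2}$. We say that $z\in X_h$ solves
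\begin{equation}\label{lin}
-\Div(A(\na y)\na z)=k\quad\text{in }\GO
\end{equation}
if $\int_\GO A(\na y)\na z\cdot\na\Gvp=\int_\GO k\Gvp$ for all $\Gvp\in C^\infty_c(\GO)$. The test functions need not vanish on $Z(h)$.

\begin{Theorem}\label{T1}
Let $p>2$, $n/p'<q<\infty$ and $\lambda\in(0,1]$. There are $\beta\in(0,1)$ and $C>0$, depending only on $n,p,q,\GO,\lambda$, with the following properties.

{\rm(i)} If $h\in\cN_\lambda$, then $X_h$ embeds in $L^2(\GO)\cap L^{q'}(\GO)$. For each $k\in L^q(\GO)$, equation \eqref{lin} has a unique solution $G_hk\in X_h$, and
$$
\|G_hk\|_{C^\beta(\bGO)}\le C\|k\|_{L^q}.
$$

{\rm(ii)} If $h_1,h_2\in\cN_\lambda$, then
\begin{align}
\|S(h_2)-S(h_1)-G_{h_1}(h_2-h_1)\|_{C^\beta(\bGO)}&\le C\|h_2-h_1\|_{L^q}^{1+\beta},\label{taylor}\\
\|G_{h_2}-G_{h_1}\|_{L^q\to C^\beta(\bGO)}&\le C\|h_2-h_1\|_{L^q}^{\beta}.\label{dercont}
\end{align}
In particular, $S:\cN\subset L^\infty(\GO)\to C(\bGO)$ is continuously Fr\'echet differentiable, and $S'(h)=G_h$ is compact.
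\end{Theorem}

For continuous sources, regularity is also necessary.

\begin{Theorem}\label{T2}
Let $p>2$ and $h\in C(\bGO)$. The following are equivalent.

{\rm(a)} $h(x)\ne0$ for every $x\in Z(h)$.

{\rm(b)} For some $\beta>0$, $S$ is of class $C^{1,\beta}$ from a neighborhood of $h$ in $L^\infty(\GO)$ to $C^\beta(\bGO)$.

{\rm(c)} $S$ is H\"older continuous, with some exponent larger than $1/(p-1)$, from a neighborhood of $h$ in $C(\bGO)$ to $L^1(\GO)$.
\end{Theorem}

We turn to \eqref{state}, with $f\in C^1(\IR)$ and $u\in L^\infty(\GO)$. A solution always means a bounded weak solution. We call a solution $y$ \emph{nondegenerate} if $h=f(y)+u\in\cN$ and the equation
\begin{equation}\label{var}
-\Div(A(\na y)\na z)=f'(y)z+v\quad\text{in }\GO,\qquad z\in X_h,
\end{equation}
has only the zero solution for $v=0$.

\begin{Theorem}\label{T3}
Let $p>2$ and $f\in C^1(\IR)$.

{\rm(i)} Let $\by$ be a nondegenerate solution for the control $\bu$. There is a neighborhood of $\by$ in $C(\bGO)$ in which \eqref{state} has exactly one solution $y(u)$ for each $u$ near $\bu$ in $L^\infty(\GO)$. The map $u\mapsto y(u)\in C(\bGO)$ is $C^1$, and $z=y'(u)v$ solves \eqref{var}.

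{\rm(ii)} Let $\cO=\{u\in L^\infty(\GO):\inf_\IR f+\essinf_\GO u>0\}$ and $R>0$. For all $u$ in an open dense subset of $\cO$, the solutions of \eqref{state} with $\|y\|_{L^\infty}\le R$ are nondegenerate and finite in number.
\end{Theorem}

Finally we consider the control problem of \cite{LL}, under the following assumptions.

\medskip
(S1) $f\in C^1(\IR)$, and $\cU$ is the set of measurable functions $u:\GO\to[a,b]$.

(S2) $f^0:\GO\times\IR\to\IR$ is measurable in $x$ and $C^1$ in $y$. Both $f^0$ and $f^0_y$ are bounded on bounded sets.

(S3) $g:\GO\times[a,b]\to\IR$ is bounded, measurable in $x$, and continuous and convex in $u$.

\medskip
\textbf{Problem (P).} Minimize $J(y,u)=\int_\GO\big(f^0(x,y)+g(x,u)\big)dx$ over all $u\in\cU$ and all corresponding solutions $y$ of \eqref{state}.

\begin{Theorem}\label{T4}
Let $p>2$ and assume {\rm(S1)--(S3)}. Let $(\by,\bu)$ be an optimal pair such that $\bar h=f(\by)+\bu\in\cN$. Then there are $\beta>0$, $\mu\in\{0,1\}$ and $\psi\in X_{\bar h}\cap C^\beta(\bGO)$, with $(\mu,\psi)\neq(0,0)$, such that
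\begin{gather}
-\Div(A(\na\by)\na\psi)=f'(\by)\psi-\mu f^0_y(x,\by)\quad\text{in }\GO,\label{adj}\\
\psi(x)\bu(x)-\mu g(x,\bu(x))=\max_{a\le u\le b}\big(\psi(x)u-\mu g(x,u)\big)\quad\text{a.e. in }\GO.\label{max}
\end{gather}
If $\by$ is nondegenerate, then $\mu=1$ and \eqref{adj} determines $\psi$ uniquely. If $\mu=1$ and $g(x,u)=cu^2$ with $c>0$, then $\bu\in C^\beta(\bGO)$.
\end{Theorem}

\begin{Remark}
The condition $\bar h\in\cN$ is automatic if $f+a>0$ on $\IR$, as in the example of {\rm\cite[Section 6]{LL}}, or if $f+b<0$ on $\IR$. Theorem \ref{T4} does not cover optimal pairs with $\bar h\notin\cN$, and we make no claim for $p<2$.
\end{Remark}

\begin{Remark}
The only recent result used in the proofs is Proposition \ref{Pcp} below. For $n\ge3$ and general $p>2$ it is at present available in preprint form. It enters only through Lemma \ref{Lflat}.
\end{Remark}

\section{A Poincar\'e inequality across the critical set}

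In Sections 3 and 4, constants depend only on $n,p,\GO,\lambda$ and the exponents named in the statements. We write $B_r=B_r(0)$, $\Gvp_B$ for the mean of $\Gvp$ over a ball $B$, and $KB$ for the concentric ball with $K$ times the radius.

\begin{Proposition}[\cite{Cp}]\label{Pcp}
Let $n\ge2$ and $p>2$. There are $\alpha^*\in(\frac1{p-1},1)$ and $C>0$ such that every bounded $p$-harmonic function $v$ in $B_1$ satisfies $[\na v]_{C^{\alpha^*}(B_{1/2})}\le C\|v\|_{L^\infty(B_1)}$.
\end{Proposition}

This estimate is equivalent to the $C^{p'}$ conjecture by \cite[Theorem 2.2]{Gap}. The planar case is in \cite{ATU}, and independent proofs for various ranges of $(n,p)$ are in \cite{BDN,LeeLee,MWZ}.

\begin{Lemma}\label{Lflat}
Let $x_j\in\bGO$, $r_j\to0^+$ and $\GO_j=(\GO-x_j)/r_j$. Let $v_j\in C^1(\overline{\GO_j})$ be constant on $\pa\GO_j$. Suppose that $|\na v_j(x)|\le C(1+|x|)^{1/(p-1)}$ and that $\|\Delta_pv_j\|_{L^\infty(\GO_j\cap B_R)}\to0$ for every $R$. Then, for every $R$,
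$$
\sup_{\GO_j\cap B_R}|\na v_j-\na v_j(0)|\to0 .
$$
\end{Lemma}

\begin{proof}
We may assume $v_j(0)=0$, and it is enough to argue along a subsequence. The domains $\GO_j$ converge to $\IR^n$ or to a half-space. The local interior and boundary $C^{1,\alpha}$ estimates \cite{DiB,Lieberman} are uniform in $j$. So $v_j$ converges locally in $C^1$, up to the boundary, to a $p$-harmonic function $v$. In the half-space case we subtract the constant boundary value and extend $v$ by odd reflection. In both cases we obtain an entire $p$-harmonic function with $|v(x)|\le C(1+|x|)^{p'}$. Proposition \ref{Pcp} gives $[\na v]_{C^{\alpha^*}(B_{R/2})}\le CR^{p'-1-\alpha^*}\to0$ as $R\to\infty$. Thus $\na v$ is constant.
\end{proof}

\begin{Lemma}\label{Llip}
There is $L\ge1$ such that, if $\|h\|_{L^\infty}\le1/\lambda$, $y=S(h)$ and $V=|\na y|^{p-2}\na y$, then
$$
|V(x)|\le L\big(|V(x')|+|x-x'|\big),\qquad x,x'\in\bGO .
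$$
\end{Lemma}

\begin{proof}
Put $\gamma=1/(p-1)$. It suffices to prove $|\na y(x)|\le2|\na y(x')|+C|x-x'|^\gamma$. If no such $C$ exists, there are solutions $y_j$ and points $x_j\in\bGO$ for which the compact set
$$
\{x\in\bGO:|\na y_j(x)|\ge2|\na y_j(x_j)|+j|x-x_j|^\gamma\}
$$
contains a point other than $x_j$. Let $r_j>0$ be the largest distance from $x_j$ to a point of this set. Let $m_j$ be the maximum of $|\na y_j|$ on $\bGO\cap\overline{B_{r_j}(x_j)}$. Then $m_j\ge2|\na y_j(x_j)|+jr_j^\gamma$, so $r_j\to0$ by \eqref{c1a}. The functions $v_j(x)=y_j(x_j+r_jx)/(r_jm_j)$ satisfy
$$
|\na v_j(x)|\le\max(1,|x|)^\gamma,\qquad|\Delta_pv_j|\le\lambda^{-1}j^{1-p}.
$$
But $|\na v_j(0)|\le\frac12$, while $|\na v_j|=1$ somewhere in $\overline{B_1}$. This contradicts Lemma \ref{Lflat}.
\end{proof}

For the rest of the section, let $h\in\cN_\lambda$ and $Z=Z(h)$. Define
\begin{equation}\label{rho}
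\rho(x)=\rho_h(x)=\min_{x'\in\bGO}\big(|V(x')|+|x-x'|\big),\qquad x\in\IR^n.
\end{equation}
This function is $1$-Lipschitz, its zero set is $Z$, and
\begin{equation}\label{comp}
\rho\le|V|\le L\rho\quad\text{on }\bGO,\qquad\rho\ge\dist(\cdot,\GO)\quad\text{on }\IR^n.
\end{equation}
Moreover $|Z|=0$ (compare \cite{Lou2}). Indeed, let $x\in Z\cap\GO$ and let $r$ be small. Testing $-\Div V=h$ with a cutoff function gives $\sup_{B_r(x)}\rho\ge cr$. So $B_{2r}(x)\setminus Z$ contains a ball of radius comparable to $r$, and $x$ is not a density point of $Z$.

\begin{Lemma}\label{Lpath}
There are $K_0\ge8$ and $t_*>0$ with the following property. If $x\in\IR^n$ and $0<t=\rho(x)\le t_*$, then some path in $B_{K_0t}(x)\cap\{\rho\ge t/K_0\}$ joins $x$ to a point $x^+$ with $\rho(x^+)=2t$.
\end{Lemma}

\begin{proof}
Put $\gamma=\lambda/(6L)$. Fix $\Gve\in(0,\frac14)$ so small that, with $R=2\log(2/\Gve)$,
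\begin{equation}\label{eps}
2\Gve^\gamma R^n<4^{-\gamma}2^{-n}.
\end{equation}
Choose $t_*$ such that $Lt_*\le\lambda^{p-1}$, $Rt_*\le\lambda$, and $\GO$ satisfies the exterior ball condition with radius $4t_*$. Define
$$
\Phi(\xi)=t^{-1}\rho(\xi)e^{-|\xi-x|/t},
$$
and let $D$ be the component of $\{\Phi>\Gve\}$ containing $x$. Since $\rho$ is $1$-Lipschitz, $\Phi>\frac14$ on $B_{t/2}(x)$ and $\Phi(\xi)\le2e^{-|\xi-x|/(2t)}$ everywhere. Hence $B_{t/2}(x)\subset D\subset B_{Rt}(x)$. Also $\rho>\Gve t$ on $D$. If $\rho\ge2t$ somewhere in $D$, a path in $D$ does the job. So assume that $\rho<2t$ on $D$.

We claim that $D\not\subset\GO$. Otherwise $|\na y(x)|\le\lambda$, and therefore $h\ge\lambda$ a.e.\ in $D$ or $h\le-\lambda$ a.e.\ in $D$. On $D$ we have $\rho|\na\Phi|\le(1+\rho/t)\Phi\le3\Phi$. Testing $-\Div V=h$ with the Lipschitz function $(\Phi^\gamma-\Gve^\gamma)\chi_D$ gives
$$
\lambda\int_D(\Phi^\gamma-\Gve^\gamma)\le L\int_D\rho|\na\Phi^\gamma|\le3\gamma L\int_D\Phi^\gamma=\frac\lambda2\int_D\Phi^\gamma .
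$$
Thus $4^{-\gamma}|B_{t/2}|\le\int_D\Phi^\gamma\le2\Gve^\gamma|B_{Rt}|$, contrary to \eqref{eps}.

Now join $x$ within $D$ to a point $\xi\notin\GO$. As $\dist(\xi,\GO)<2t$, the exterior ball condition gives a unit vector $e$ with $\dist(\xi+\tau e,\GO)\ge\tau$ for $0\le\tau\le2t$. Along this segment $\rho\ge\max(\Gve t-\tau,\tau)\ge\Gve t/2$, and $\rho\ge2t$ at its end. We continue the path along the segment until $\rho=2t$. In both cases $K_0=\max(2/\Gve,R+2)$ works.
\end{proof}

The next result is the key estimate. Steps 1 and 3 of its proof are chaining arguments of a standard kind; see \cite{HK}. Chains cannot cross $Z$, which may disconnect the ball, and Step 2 overcomes this.

\begin{Proposition}\label{Ppoin}
Let $0<s<1$ and $2\le\kappa<2n/(n-2+s)$. Put $K=8K_0$. For every Lipschitz function $\Gvp$ on $\IR^n$ and every ball $B=B_r(x_0)$ with $r\le t_*/2$,
\begin{equation}\label{poin}
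(\rho(x_0)+r)^s\Big(\frac1{|B|}\int_B|\Gvp-\Gvp_B|^\kappa\Big)^{2/\kappa}\le Cr^{2-n}\int_{KB}\rho^s|\na\Gvp|^2 .
\end{equation}
\end{Proposition}

\begin{proof}
In Steps 1 and 2 we prove \eqref{poin} for $r\le t_*$, with $\kappa$ replaced by $1$ and $K$ by $4K_0$. Both versions are classical if $\rho(x_0)\ge2r$. So let $\rho(x_0)<2r$. Replacing $\rho$ by $\rho(x_0+r\,\cdot)/r$, we may assume that $B=B_1$, that $\rho<3$ on $B$, and that Lemma \ref{Lpath} holds for $t\le1$.

\emph{Step 1: $\Gvp$ stays close to a bounded number of values.} Let $\nu$ be the measure $\rho^s|\na\Gvp|^2dx$ restricted to $B_{4K_0}$. By homogeneity we may assume that its mass is at most $1$. Define
$$
W(x)=\sum_{i=0}^\infty2^{-i(1-s/2)}\Big(2^{in}\nu\big(B_{3K_02^{-i}}(x)\big)\Big)^{1/2}.
$$
Since $\nu$ has a bounded density, the series converges uniformly and $W$ is continuous. If $B'\subset B_{4K_0}$ is a ball of radius $\tau$ on which $\rho\ge\tau$, the classical Poincar\'e inequality gives
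\begin{equation}\label{cl}
\frac1{|B'|}\int_{B'}|\Gvp-\Gvp_{B'}|\le C\tau^{1-s/2}\big(\tau^{-n}\nu(B')\big)^{1/2}.
\end{equation}
For $x\notin Z$, let $\hat\Gvp(x)$ be the mean of $\Gvp$ over $B_{\rho(x)/2}(x)$.

Fix $x\in B\setminus Z$. Summing \eqref{cl} over the balls $B_{2^{-j}\rho(x)}(x)$, $j\ge1$, we get $|\Gvp(x)-\hat\Gvp(x)|\le CW(x)$. Put $\xi_0=x$, and $\xi_{j+1}=\xi_j^+$ as long as $t_j:=\rho(\xi_j)=2^j\rho(x)<1$. Then $|\xi_j-x|\le K_0t_j$.

The path from $\xi_j$ to $\xi_{j+1}$ is connected and lies in a ball of radius $K_0t_j$. It therefore contains a sequence of at most $C$ points, leading from $\xi_j$ to $\xi_{j+1}$, with consecutive distances at most $t_j/(4K_0)$. Apply \eqref{cl} to the balls of radius $t_j/(2K_0)$ about these points, and to the two balls defining $\hat\Gvp(\xi_j)$ and $\hat\Gvp(\xi_{j+1})$. This yields
$$
|\hat\Gvp(\xi_j)-\hat\Gvp(\xi_{j+1})|\le Ct_j^{1-s/2}\Big(t_j^{-n}\nu\big(B_{3K_0t_j}(x)\big)\Big)^{1/2}.
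$$
The sum over $j$ is at most $CW(x)$, and the last $\xi_j$ lies in
$$
T=\{\xi\in B_{3K_0}:1\le\rho(\xi)\le3\}.
$$
Divide $T$ into $N\le C$ sets of diameter at most $\frac14$. By \eqref{cl}, the oscillation of $\hat\Gvp$ on each of them is at most $C$. Hence there are numbers $c_1,\dots,c_N$ such that
\begin{equation}\label{few}
\min_{1\le l\le N}|\Gvp(x)-c_l|\le C(1+W(x))
\end{equation}
for $x\in B\setminus Z$. Both sides are continuous and $|Z|=0$, so \eqref{few} holds for every $x\in B$.

\emph{Step 2: crossing the critical set.} For $\Lambda\ge1$, let $E_\Lambda$ be the set of $x\in B$ such that $\nu(B_\tau(x))>\Lambda\tau^{n-1}$ for some $\tau>0$. By Vitali's lemma, $E_\Lambda$ is covered by balls whose radii satisfy $\sum_l\tau_l^{n-1}\le5^{n-1}/\Lambda$.

The pairs $(x,x')\in B\times B$ whose segment $[x,x']$ meets a given ball of radius $\tau$ form a set of measure at most $C\tau^{n-1}$. Indeed, for fixed $x'-x$ the point $x$ lies in a cylinder of radius $\tau$. Consequently $[x,x']$ avoids $E_\Lambda$ for all pairs outside a set of measure at most $C/\Lambda$.

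Since $s<1$, on $B\setminus E_\Lambda$ we have
$$
W\le C\Lambda^{1/2}\sum_{i\ge0}2^{-i(1-s)/2}\le C\Lambda^{1/2}.
$$
If $[x,x']$ avoids $E_\Lambda$, then by \eqref{few} the interval $\Gvp([x,x'])$ is covered by $N$ intervals of length $C\Lambda^{1/2}$. We conclude that
$$
\big|\{(x,x')\in B\times B:|\Gvp(x)-\Gvp(x')|>C\Lambda^{1/2}\}\big|\le C/\Lambda,\qquad\Lambda\ge1 .
$$
Integration gives $\int_B\int_B|\Gvp(x)-\Gvp(x')|\le C$, which is the version with $\kappa=1$.

\emph{Step 3: the exponent $\kappa$.} Now let $r\le t_*/2$ and rescale as before. Let $\nu$ be $\rho^s|\na\Gvp|^2dx$ restricted to $B_{8K_0}$, with mass at most $1$. Apply the inequality just proved to $B_2$ and to the balls $B_{2^{-i}}(x)$, $i\ge0$. For $x\in B_1$ we obtain
$$
|\Gvp(x)-\Gvp_{B_2}|\le C+C\sum_{i\ge0}2^{-i(1-s/2)}w_i(x)^{1/2},\qquad w_i(x)=2^{in}\nu\big(B_{4K_02^{-i}}(x)\big).
$$
Since $\|w_i\|_{L^1}\le C$ and $\|w_i\|_{L^\infty}\le2^{in}$, we have $\|w_i^{1/2}\|_{L^\kappa}\le C2^{in(1/2-1/\kappa)}$. The assumption on $\kappa$ says that $n(\frac12-\frac1\kappa)<1-\frac s2$. So the series is bounded in $L^\kappa$, and \eqref{poin} follows.
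\end{proof}

\section{Estimates for the linearized equations}

Fix $q\in(n/p',\infty)$ and choose $\kappa$ with $2q'<\kappa<2n/(n-p')$. This $\kappa$ is allowed in Proposition \ref{Ppoin} for $s=\theta$. To treat derivatives and differences together, let $\cM$ be the set of matrix fields
\begin{equation}\label{M}
M=M[h_1,h_2]=\int_0^1A\big((1-t)\na S(h_1)+t\na S(h_2)\big)\,dt,\qquad h_1,h_2\in\cN_\lambda .
\end{equation}
With $M$ we associate the $1$-Lipschitz function $\rho=\frac12(\rho_{h_1}+\rho_{h_2})$. The integral $\int_0^1|(1-t)\xi+t\xi'|^{p-2}dt$ is comparable to $(|\xi|+|\xi'|)^{p-2}$. Hence, by \eqref{comp},
$$
C^{-1}\rho^\theta I\le M\le C\rho^\theta I\quad\text{in }\GO .
$$
Inequality \eqref{poin} holds for this $\rho$ as well: apply it to whichever $\rho_{h_i}$ is larger at $x_0$.

Let $X_M$ be the completion of $C^\infty_c(\GO)$ in the norm $\|\Gvp\|_M=(\int_\GO M\na\Gvp\cdot\na\Gvp)^{1/2}$. Functions on $\GO$ are extended by zero. Applying \eqref{poin} along chains of balls of radius $t_*/2$ that end outside $\GO$, we get
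\begin{equation}\label{sob}
\|\Gvp\|_{L^\kappa}\le C\|\Gvp\|_M .
\end{equation}
A Cauchy sequence thus converges in $L^\kappa$, and in $H^1_{\rm loc}$ outside the closed null set $\{\rho=0\}$. So $X_M$ is a space of functions, and $H^1_0(\GO)\subset X_M\subset L^\kappa(\GO)$. By approximation, $X_M$ is stable under multiplication by Lipschitz functions and under composition with piecewise $C^1$ Lipschitz functions vanishing at $0$. The usual product and chain rules hold.

For $\theta\le s<1$, \eqref{poin} extends to $X_M$ by density. The mean $\Gvp_B$ may be omitted there whenever $\Gvp$ vanishes on a fixed proportion of $B$. Below, $r_1>0$ denotes a sufficiently small fixed radius.

For $k\in L^2(\GO)$ or $k\in L^q(\GO)$, \eqref{sob} and the Riesz theorem give a unique solution $z=G_Mk\in X_M$ of $-\Div(M\na z)=k$. The operator $G_M$ is self-adjoint on $L^2(\GO)$, with norm at most $C$.

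\begin{Proposition}\label{Phold}
There is $\beta_0>0$ such that $\|G_Mk\|_{C^{\beta_0}(\bGO)}\le C\|k\|_{L^q}$ for all $M\in\cM$ and $k\in L^q(\GO)$.
\end{Proposition}

\begin{proof}
We follow the method of De Giorgi and Moser; compare \cite{FKS} for weighted equations. Let $\|k\|_{L^q}=1$ and $z=G_Mk$. For $x\in\bGO$ and $r\le r_1$, rescale $B_r(x)$ to $B_1$ and divide the equation by $(\rho(x)+r)^\theta$. Keeping the same letters, we then have
$$
|M|\le C\ \text{ on }B_{2K},\qquad\|k\|_{L^q}\le\delta:=r^{p'-n/q}.
$$
By \eqref{poin}, $\|w\|_{L^\kappa}\le C\|w\|_M$ for all $w\in X_M$ supported in $B_1$.

Let $\eta\in C_c^\infty(B_1)$, $0\le\eta\le1$, $l\ge0$ and $w=\eta(z-l)_+$. Test the equation with $\eta w$ and use H\"older's inequality. With $m=|\{w>0\}|$, this gives
$$
\int w^2\le Cm^{1-2/\kappa}\int|\na\eta|^2(z-l)_+^2+C\|k\|_{L^q}^2\,m^{3-4/\kappa-2/q}.
$$
The last exponent exceeds $1$ because $\kappa>2q'$. De Giorgi's iteration (see the proof of \cite[Theorem 4.1]{HL}) yields
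\begin{equation}\label{sup}
\sup_{B_{1/2}}z_+\le C\big(\|z_+\|_{L^2(B_1)}+\|k\|_{L^q}\big).
\end{equation}
Taking $r=r_1$, and using \eqref{sob} and the same bound for $-z$, we get $\|z\|_{L^\infty}\le C$.

Suppose next that $B_{2Kr}(x)\subset\GO$ or that $x\in\pa\GO$. Let $z^*$ and $\omega$ be the essential supremum and oscillation of $z$ on $B_{2K}$. After replacing $z$ by $-z$ if necessary, we have $z\le z^*-\omega/2$ on half of $B_1$ in the first case, and $z^*-\omega/2\ge0$ in the second. Put
$$
\ell=\log\frac{\omega/2+\delta}{z^*-z+\delta}\quad\text{on }B_{2K}.
$$
In both cases $\ell_+$ vanishes on a fixed proportion of $B_1$, and $\eta\ell_+\in X_M$ for $\eta\in C^\infty_c(B_{2K})$.

Let $\Gvp=\eta^2F(\ell)$, where $F\ge0$ is piecewise linear and vanishes on $(-\infty,0]$. Testing with $\Gvp/(z^*-z+\delta)$ gives
$$
\int M\na\ell\cdot\na\Gvp+\int\Gvp\,M\na\ell\cdot\na\ell\le\int\delta^{-1}|k|\Gvp .
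$$
The choice $F(\ell)=(\ell-l)_+$ shows that \eqref{sup} holds with $\ell$ and $k/\delta$ in place of $z$ and $k$. The choice $F(\ell)=\min(j\ell_+,1)$, with $j\to\infty$ and $\eta=1$ on $B_K$, shows that $\int_{B_K}M\na\ell_+\cdot\na\ell_+\le C$. By \eqref{poin}, $\|\ell_+\|_{L^2(B_1)}\le C$. Hence $\ell\le C$ on $B_{1/2}$. In the original variables this means that, for a fixed $c>0$,
$$
\osc_{B_{r/2}(x)}z\le(1-c)\osc_{B_{2Kr}(x)}z+r^{p'-n/q}.
$$
If $x\in\bGO$ and $B_{2Kr}(x)\not\subset\GO$, we apply this at a nearest boundary point with radius $6Kr$. So for all $x\in\bGO$ and $r\le r_1/(6K)$,
$$
\osc_{B_{r/2}(x)}z\le(1-c)\osc_{B_{14K^2r}(x)}z+Cr^{p'-n/q}.
$$
Iteration proves the assertion.
\end{proof}

The spaces $X_M$ vary with $M$. To compare two equations, we approximate their solutions in the common subspace $H^1_0(\GO)$, at a uniform rate.

\begin{Lemma}\label{Lapp}
There is $\sigma>0$ with the following property. If $M\in\cM$, $\|k\|_{L^2}\le1$, $z=G_Mk$ and $r\le r_1$, then there is $z_r\in H^1_0(\GO)$ with
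$$
\|z-z_r\|_M^2\le Cr^\sigma,\qquad\|\na z_r\|_{L^2}^2\le Cr^{-\theta}.
$$
\end{Lemma}

\begin{proof}
Put $E(t)=\int_{\{\rho\le t\}}\rho^\theta|\na z|^2$, so that $E\le C$. Take a maximal $r$-separated subset $\{x_i\}$ of the compact set $\{\rho\le r\}$, and let $B^i=B_r(x_i)$. These balls cover $\{\rho\le r\}$. The balls $4KB^i$ have bounded overlap and lie in $\{\rho\le5Kr\}$.

Let $c_i=z_{2B^i}$ if $2B^i\subset\GO$, and $c_i=0$ otherwise. In the second case $z$ vanishes on a fixed proportion of $4B^i$. In both cases \eqref{poin} gives, for each $s\in[\theta,1)$,
\begin{equation}\label{loc}
\int_{2B^i}|z-c_i|^2\le Cr^{2-s}\int_{4KB^i}\rho^s|\na z|^2 .
\end{equation}
Choose $\eta_i\in C_c^\infty(2B^i)$ with $0\le\eta_i\le1$, $\eta_i=1$ on $B^i$ and $|\na\eta_i|\le C/r$. Testing with $\eta_i^2(z-c_i)\in X_M$ and using Young's inequality, we get
$$
\int_{B^i}\rho^\theta|\na z|^2\le Cr^{\theta-2}\int_{2B^i}|z-c_i|^2+Cr^{2-\theta}\int_{2B^i}k^2 .
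$$
Insert \eqref{loc} with $s=(1+\theta)/2>\theta$ and sum over $i$. For $0<\tau<1$ we obtain
\begin{align*}
E(\tau r)\le E(r)&\le C\int_{\{\rho\le5Kr\}}\Big(\frac\rho r\Big)^{s-\theta}\rho^\theta|\na z|^2+Cr^{p'}\\
&\le C_1\tau^{s-\theta}E(\tau r)+C_1\big(E(5Kr)-E(\tau r)\big)+Cr^{p'}.
\end{align*}
Fix $\tau$ with $C_1\tau^{s-\theta}\le\frac12$. Then
$$
E(\tau r)\le\frac{C_1}{C_1+1/2}\,E(5Kr)+Cr^{p'},\qquad r\le r_1.
$$
The usual hole-filling iteration gives $E(t)\le Ct^\sigma$ for some $\sigma>0$.

Now put $\phi_i=\eta_i/\max(1,\sum_j\eta_j)$ and $\phi=\sum_i\phi_i$. Then $0\le\phi\le1$, $\phi=1$ on $\{\rho\le r\}$, and $|\na\phi_i|\le C/r$. Define $z_r=z-\sum_i\phi_i(z-c_i)$, so that
$$
\na z_r=(1-\phi)\na z-\sum_i(z-c_i)\na\phi_i .
$$
By \eqref{loc} with $s=\theta$, the squared $L^2$ norm of the last sum is at most $Cr^{-\theta}E(5Kr)$. All $\phi_i$ are supported in $\{\rho\le3r\}$. It follows that
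$$
\|z-z_r\|_M^2\le CE(5Kr)\le Cr^\sigma,\qquad\|\na z_r\|_{L^2}^2\le Cr^{-\theta}\|z\|_M^2 .
$$
The second estimate does not use the equation. It holds for the linear map $z\mapsto z_r$ on all of $X_M$, and this map sends $C_c^\infty(\GO)$ into $H^1_0(\GO)$. By density, $z_r\in H^1_0(\GO)$.
\end{proof}

\begin{Proposition}\label{Pstab}
There is $\beta_1>0$ such that, for all $M,M'\in\cM$,
$$
\|G_M-G_{M'}\|_{L^q\to C^{\beta_1}(\bGO)}\le C\|M-M'\|_{L^\infty}^{\beta_1}.
$$
\end{Proposition}

\begin{proof}
Put $\delta=\|M-M'\|_{L^\infty}$ and $T=G_M-G_{M'}$. By Proposition \ref{Phold} we may assume $0<\delta\le r_1$. Let $\|k\|_{L^2}\le1$ and $z=G_Mk$, and take $z_\delta$ from Lemma \ref{Lapp}. As $z_\delta\in X_{M'}$, the Dirichlet principle gives
\begin{align*}
\int_\GO kG_{M'}k&\ge2\int_\GO kz_\delta-\|z_\delta\|_{M'}^2\ge2\int_\GO kz_\delta-\|z_\delta\|_M^2-\delta\|\na z_\delta\|_{L^2}^2\\
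&=\int_\GO kG_Mk-\|z-z_\delta\|_M^2-\delta\|\na z_\delta\|_{L^2}^2 .
\end{align*}
So $\int_\GO kTk\le C(\delta^\sigma+\delta^{1-\theta})$. We may exchange $M$ and $M'$, and $T$ is self-adjoint. Therefore $\|T\|_{L^2\to L^2}\le C\delta^{\sigma_1}$ with $\sigma_1=\min(\sigma,1-\theta)$.

Next fix $q_0\in(n/p',q)$, and let $\beta_0$ be the exponent of Proposition \ref{Phold} for $q_0$. Let $\|k\|_{L^q}\le1$ and $N=\delta^{-\sigma_1/2}$. Since $\|k\chi_{\{|k|>N\}}\|_{L^{q_0}}\le N^{1-q/q_0}$, splitting $k$ at the level $N$ gives
$$
\|Tk\|_{L^2}\le C\delta^{\sigma_1}N+CN^{1-q/q_0}\le C\delta^{\sigma_2}
$$
with $\sigma_2>0$. Also $\|Tk\|_{C^{\beta_0}(\bGO)}\le C$. By interpolation, $\|Tk\|_{C^{\beta_0/2}(\bGO)}\le C\delta^{\sigma_3}$ with $\sigma_3>0$.
\end{proof}

\section{Proofs of the main results}

\begin{proof}[\bf Proof of Theorem \ref{T1}]
For $M=M[h,h]=A(\na S(h))$ we have $X_M=X_h$ and $G_M=G_h$. So (i) follows from \eqref{sob} and Proposition \ref{Phold}.

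For (ii), let $y_i=S(h_i)$ and $M=M[h_1,h_2]$. Then $y_2-y_1\in H^1_0(\GO)\subset X_M$, and subtracting the two equations gives $-\Div(M\na(y_2-y_1))=h_2-h_1$. Hence
$$
y_2-y_1-G_{h_1}(h_2-h_1)=(G_M-G_{h_1})(h_2-h_1).
$$
The map $A$ is locally H\"older continuous because $p>2$. By \eqref{c1cont}, there is $\sigma'>0$ with
$$
\|M-A(\na y_1)\|_{L^\infty}+\|A(\na y_2)-A(\na y_1)\|_{L^\infty}\le C\|h_2-h_1\|_{L^q}^{\sigma'}.
$$
Proposition \ref{Pstab} now gives \eqref{taylor} and \eqref{dercont}. The last assertion holds because every regular source has an $L^\infty$-neighborhood contained in some $\cN_\lambda$, and $C^\beta(\bGO)$ embeds compactly in $C(\bGO)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T2}]
If (a) holds, then $h\in\cN$, and Theorem \ref{T1} gives (b). Clearly (b) implies (c).

Assume (c). The H\"older estimate then holds on a ball about $h$ in $L^\infty(\GO)$ as well. Indeed, for $h_1,h_2$ in such a ball, extend $h_i-h$ by zero and mollify. This increases neither $\|h_i-h\|_{L^\infty}$ nor $\|h_1-h_2\|_{L^\infty}$, and \eqref{c1cont} allows passage to the limit.

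Suppose that $h(x_0)=0$ for some $x_0\in Z(h)$. We shall find sources arbitrarily close to $h$ whose states are constant on an open set. Put $y=S(h)$ and $c=y(x_0)$. By Lemma \ref{Llip} and the continuity of $h$, Lemma \ref{Lflat} applies to $r^{-p'}(y(x_0+r\,\cdot)-c)$ as $r\to0^+$. Therefore
$$
|y(x)-c|=o(|x-x_0|^{p'})\quad\text{as }x\to x_0 .
$$
Fix $\Gve>0$. For $r\ge0$, define
$$
w_r(x)=\frac{\Gve^{1/(p-1)}}{p'}\big(|x-x_0|-r\big)_+^{p'}.
$$
A direct computation gives $0\le\Delta_pw_r\le n\Gve$. Choose $\delta>0$ such that $|h|\le\Gve$ and $|y-c|\le w_0/2$ in $D=\GO\cap B_\delta(x_0)$. If $x_0\in\GO$, we also require $\overline D\subset\GO$. If $x_0\in\pa\GO$, then $c=0$.

Let $y_r$ minimize the convex functional
$$
\int_\GO\Big(\frac1p|\na v|^p-hv\Big)+(n+1)\Gve\int_D\big(|v-c|-w_r\big)_+
$$
over $W^{1,p}_0(\GO)$. Its Euler equation says that $y_r=S(h_r)$, where $|h_r-h|\le(n+1)\Gve$ in $\GO$ and
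$$
h_r=h\mp(n+1)\Gve\quad\text{a.e. on }D\cap\{\pm(y_r-c)>w_r\}.
$$
For $v=y$, the second integral tends to $0$ as $r\to0^+$. So $y_r$ is a minimizing family for the first integral, and $y_r\to y$ uniformly by \eqref{c1a}. Hence $|y_r-c|\le w_r$ on $\pa D$ for some small $r\in(0,\delta)$.

On $D\cap\{y_r>c+w_r\}$ we have $-\Delta_py_r\le-n\Gve\le-\Delta_pw_r$. Testing with $(y_r-c-w_r)_+\chi_D$ gives $y_r\le c+w_r$ in $D$. In the same way $y_r\ge c-w_r$. Thus $y_r=c$ in $\GO\cap B_r(x_0)$.

Take $0\ne\Gvp\in C_c^\infty(\GO\cap B_r(x_0))$. Then $\Delta_p\Gvp$ is bounded, and
$$
S(h_r-t^{p-1}\Delta_p\Gvp)=S(h_r)+t\Gvp,\qquad t>0 .
$$
For small $\Gve$ and $t\to0^+$, this contradicts the H\"older estimate. So (c) implies (a).
\end{proof}

We need one more observation. Let $h\in\cN$. Since $G_h:L^q\to L^\infty$ is bounded and symmetric, it extends to a bounded operator $L^1\to L^{q'}$. By the Riesz--Thorin theorem it maps $L^m$ to $L^{\tilde m}$, where $1\le m\le q$ and $1/\tilde m=1/m-1/q$. A finite iteration shows that
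\begin{equation}\label{boot}
z\in L^1,\quad k_1,k_2\in L^\infty,\quad z=G_h(k_1z+k_2)\quad\Longrightarrow\quad z\in X_h\cap C^\beta(\bGO).
\end{equation}
Define
$$
\Pi:\cN\to L^\infty(\GO),\qquad\Pi(h)=h-f(S(h)).
$$
Then $y=S(h)$ solves \eqref{state} exactly when $u=\Pi(h)$. By Theorem \ref{T1}, $\Pi$ is $C^1$, and $\Pi'(h)=I-f'(y)G_h$ is a Fredholm operator of index zero. By \eqref{boot}, $G_h$ maps its kernel bijectively onto the solutions of \eqref{var} with $v=0$. Thus $\Pi'(h)$ is invertible if and only if $y$ is nondegenerate.

\begin{proof}[\bf Proof of Theorem \ref{T3}]
(i) The map $(y,u)\mapsto y-S(f(y)+u)$ is $C^1$ from a neighborhood of $(\by,\bu)$ in $C(\bGO)\times L^\infty(\GO)$ to $C(\bGO)$. With $h=f(\by)+\bu$, its partial derivative in $y$ is $z\mapsto z-G_h(f'(\by)z)$. This is an injective compact perturbation of the identity, so the implicit function theorem applies. Differentiating $y(u)=S(f(y(u))+u)$ gives \eqref{var}.

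(ii) If $u\in\cO$, every solution has a uniformly positive, hence regular, source. Let
$$
\Sigma=\{h\in\cN:\Pi(h)\in\cO,\ \|S(h)\|_{L^\infty}\le R\}.
$$
The map $\Pi:\Sigma\to\cO$ is proper. Indeed, let $h_j\in\Sigma$ and $\Pi(h_j)\to u\in\cO$. By \eqref{c1a}, a subsequence of $S(h_j)$ converges uniformly. Along it, $h_j=\Pi(h_j)+f(S(h_j))$ converges in $L^\infty(\GO)$, and the limit belongs to $\Sigma$.

Let $\Sigma_0$ be the closed subset of $\Sigma$ on which $\Pi'$ is not invertible. By properness, $\Pi(\Sigma_0)$ is closed in $\cO$. We use the local form of Smale's theorem \cite{Smale}, which needs no separability: for a $C^1$ Fredholm map of index zero, each point has a neighborhood whose critical values form a nowhere dense set. Given $u\in\cO$, cover the compact set $\Sigma\cap\Pi^{-1}(u)$ by finitely many such neighborhoods. By properness they also cover $\Sigma\cap\Pi^{-1}(u')$ for all $u'$ near $u$. Hence $\Pi(\Sigma_0)$ is nowhere dense.

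For $u\in\cO\setminus\Pi(\Sigma_0)$, the set $\Sigma\cap\Pi^{-1}(u)$ is compact, and it is discrete by the inverse function theorem. So it is finite.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T4}]
The pair $(\bar h,\bu)$ minimizes $J(S(h),u)$ over $\cN\times\cU$ subject to $\Pi(h)-u=0$. We use the multiplier rule for smooth-convex problems \cite[Section 1.1, Theorem 3]{IT}. It applies because the cost and the constraint are $C^1$ in $h$, the cost is convex and the constraint affine in $u$, the set $\cU$ is convex, and the range of $\Pi'(\bar h)$ has finite codimension. It provides $\mu\ge0$ and $\ell\in L^\infty(\GO)^*$, not both zero, such that the Lagrangian $\mu J(S(h),u)+\ell(\Pi(h)-u)$ is stationary in $h$ and minimal in $u$ at $(\bar h,\bu)$. We normalize so that $\mu\in\{0,1\}$.

With $G=G_{\bar h}$, stationarity reads
$$
\ell(k)=\ell\big(f'(\by)Gk\big)-\mu\int_\GO f_y^0(x,\by)\,Gk,\qquad k\in L^\infty(\GO).
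$$
By Theorem \ref{T1}(i), $|\ell(k)|\le C\|k\|_{L^q}$. So $\ell(k)=\int_\GO\psi k$ for some $\psi\in L^{q'}(\GO)$, and by symmetry
$$
\psi=G\big(f'(\by)\psi-\mu f^0_y(\cdot,\by)\big).
$$
By \eqref{boot}, $\psi\in X_{\bar h}\cap C^\beta(\bGO)$ and \eqref{adj} holds.

Minimality says that $\bu$ maximizes $\int_\GO(\psi u-\mu g(x,u))$ over $\cU$. Replacing $\bu$ on arbitrary measurable sets by constants from a countable dense subset of $[a,b]$, we obtain \eqref{max}.

If $\by$ is nondegenerate, \eqref{adj} has at most one solution for each $\mu$. Then $\mu=0$ would force $\psi=0$, so $\mu=1$. Finally, if $\mu=1$ and $g=cu^2$, then \eqref{max} gives $\bu=\min(b,\max(a,\psi/(2c)))\in C^\beta(\bGO)$.
\end{proof}

\section{Two examples}

The first example extends the local continuation theorem of Crandall and Rabinowitz \cite{CR} to $p>2$, with no symmetry assumption on the domain.

\begin{Example}
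Let $f\in C^1(\IR)$ with $f>0$ and $f'\ge0$. Let $t_0>0$, and let $(t_0,y_0)$ solve
\begin{equation}\label{gel}
-\Delta_py=tf(y)\quad\text{in }\GO,\qquad y\in W^{1,p}_0(\GO)\cap L^\infty(\GO).
\end{equation}
Assume that $y_0$ is stable, that is,
$$
Q(\Gvp):=\int_\GO\big(A(\na y_0)\na\Gvp\cdot\na\Gvp-t_0f'(y_0)\Gvp^2\big)\ge0,\qquad\Gvp\in C_c^\infty(\GO).
$$
Then the solutions of \eqref{gel} near $(t_0,y_0)$ form a $C^1$ curve in $\IR\times C(\bGO)$. Either it is a $C^1$ graph over $t$, or its tangent at $(t_0,y_0)$ is $(0,\phi)$ with $\phi>0$ a.e.
\end{Example}

\begin{proof}
Put $h=t_0f(y_0)\in\cN$. The map $F(t,y)=y-S(tf(y))$ is $C^1$ near $(t_0,y_0)$, and $F_y(t_0,y_0)$ is Fredholm of index zero. By stability and \eqref{boot}, its kernel is $N=\{z\in X_h:Q(z)=0\}$. If $N=\{0\}$, the implicit function theorem gives the first alternative.

Let $z\in N$. Testing its equation with $z_+$ gives $Q(z_+)=0$, so $z_+\in N$. Test the equation of $z_+$ with $\eta^2/(z_++\Gve)$, where $\eta\in C_c^\infty(\GO)$. Since $f'\ge0$, we get
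$$
\int_\GO\eta^2|\na y_0|^{p-2}|\na\log(z_++\Gve)|^2\le C\int_\GO|\na\eta|^2 .
$$
By \eqref{poin}, the mean oscillation of $\log(z_++\Gve)$ on each sufficiently small interior ball stays bounded as $\Gve\to0^+$. So $z_+=0$ a.e.\ or $z_+>0$ a.e.\ on that ball, and the same alternative holds in $\GO$ by connectedness. The argument also applies to $-z$. Hence every nonzero element of $N$ has a strict sign a.e., and $\dim N\le1$.

Suppose $N=\IR\phi$ with $\phi>0$ a.e. If $F_t(t_0,y_0)=-G_h(f(y_0))$ belonged to the range of $F_y(t_0,y_0)$, some $z\in X_h$ would solve
$$
-\Div(A(\na y_0)\na z)=t_0f'(y_0)z+f(y_0).
$$
Testing with $\phi$ would give $\int_\GO f(y_0)\phi=0$, which is impossible. So $F'(t_0,y_0)$ is onto, with kernel $\IR(0,\phi)$, and the implicit function theorem gives the second alternative.
\end{proof}

The second example shows the limits of any improvement of Theorem \ref{T1}.

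\begin{Example}
Let $\GO=B_1$. Near the constant source $h=n$, the map $S:C(\bGO)\to C(\bGO)$ is not of class $C^{1,\beta}$ for any $\beta>1/(p-1)$. As a map into $C^1(\bGO)$, it is not differentiable at $h$. For $1\le q<n/p'$, it is not Lipschitz from $\{n\le h\le2n\}\subset L^q(\GO)$ to $C(\bGO)$.
\end{Example}

\begin{proof}
Here $y=S(n)=(1-|x|^{p'})/p'$. Take $\eta\in C_c^\infty(B_1)$ equal to $1$ near the origin, and put $y_t(x)=y(x-t\eta(x)e_1)$. For small $t$, the source $h_t=-\Delta_py_t$ equals $n$ in a fixed neighborhood of the origin. So $t\mapsto h_t$ is a smooth curve in $C(\bGO)$. But $S(h_t)(0)=(1-|t|^{p'})/p'$, and near the origin $\pa_ty_t|_{t=0}=|x|^{p'-2}x_1$, which is not Lipschitz. This proves the first two claims.

The source $n(1+\chi_{B_r})$ is at $L^q$ distance $Cr^{n/q}$ from $n$. Its flux has modulus $2|x|$ in $B_r$ and at least $|x|$ elsewhere. So it raises the value of the state at the origin by at least $cr^{p'}$. Letting $r\to0^+$ proves the last claim.
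\end{proof}

\end{document}
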